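# Polar Codes with Fixed Frozen Bits under Successive Cancellation: The All-Zero Choice Can Fail, and Trimming Makes Every Choice Work

Claude

*Autonomous unpublished manuscript*

*Abstract*—**On asymmetric channels, the coding theorems for polar codes average over the frozen bits. We show that this averaging cannot simply be dropped. On every Z-channel with crossover probability in $(\sqrt2-1,1)$, and at every fixed positive rate below the symmetric capacity, the polar code with all-zero frozen bits has block error probability tending to one under successive cancellation (SC) decoding. At length $N$, list decoding also loses the transmitted word, even with list size $2^{N^c}$ for a constant $c>0$ and a precoder with $O(\log N)$ check bits. We then give a repair. On every binary-input discrete memoryless channel, at every fixed rate below the symmetric capacity, one can freeze $o(N)$ further indices so that every frozen vector has SC error probability at most $2^{-N^\beta}$, for each $\beta<1/2$ and large $N$. In particular, linear codes of this form achieve the symmetric capacity. The repair extends to list decoding and to precoders with at most $N^\beta$ check bits, provided the SC estimate is added to the final list.**

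## I. INTRODUCTION AND PRELIMINARIES

Let $W:\{0,1\}\to\mathcal Y$ be a binary-input discrete memoryless channel (B-DMC) with $\mathcal Y$ finite. Its symmetric capacity $I(W)$ is the mutual information under a uniform input. For distributions $P,Q$, put $B(P,Q)\triangleq\sum_y\sqrt{P(y)Q(y)}$. This coefficient is multiplicative over products and does not decrease under processing. The total variation distance between $P$ and $Q$ is at most $\sqrt{1-B(P,Q)^2}$. The Bhattacharyya parameter is $Z(W)\triangleq B(W(\cdot|0),W(\cdot|1))$. We write $\log$ for the binary logarithm.

Let $N=2^n$. We identify the indices $1,\dots,N$ with the words of $\Omega_n\triangleq\{-,+\}^n$ in lexicographic order, where $-$ precedes $+$. A word $s$ has $d(s)$ minuses and $w(s)$ pluses. Juxtaposition and powers denote concatenation of words or of sets of words. The density of $J\subseteq\Omega_n$ is $|J|/2^n$.

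The rows of Arıkan's generator matrix $G_N$ [1] satisfy $g_{s-}=(g_s,0)$ and $g_{s+}=(g_s,g_s)$. With the coordinates suitably labelled by $\mathbb F_2^n$, they are the monomials $g_s(b)=\prod_{v:s_v=-}b_v$. We write $\langle J\rangle$ for the span of the rows indexed by $J$. The coordinates split into consecutive *$k$-blocks* of size $2^k$, labelled by $b\in\mathbb F_2^{n-k}$. For $s\in\Omega_k$ and $t\in\Omega_{n-k}$,

$$g_{st}\text{ restricted to block }b\text{ equals }g_t(b)\,g_s.\tag{1}$$

Suppose that $x=\sum_su_sg_s$ is sent and $y$ is received. Let $F_s\triangleq\{t\in\Omega_n:t>s\}$. In the bit channel $W^s$ of [1], the likelihood ratio of the wrong value of $u_s$ to the true value is

$$\Lambda_s\triangleq\frac{\sum_{c\in\langle F_s\rangle}W^N(y|x+g_s+c)}{\sum_{c\in\langle F_s\rangle}W^N(y|x+c)}.\tag{2}$$

For $s\in\Omega_k$ with $k\le n$, we write $\Lambda_s(b)$ for this quantity computed on the $k$-block $b$. If $\Lambda',\Lambda''$ are the values of $\Lambda_s$ on the two halves of a $(k+1)$-block, then by [1, Prop. 3],

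$$\Lambda_{s-}=\frac{\Lambda'+\Lambda''}{1+\Lambda'\Lambda''},\qquad\Lambda_{s+}=\Lambda'\Lambda''.\tag{3}$$

Under a uniform input, $\mathbb E\sqrt{\Lambda_s}=Z(W^s)$. By [1, Prop. 5],

$$Z(W^{s+})=Z(W^s)^2,\qquad Z(W^s)\le Z(W^{s-})\le2Z(W^s)-Z(W^s)^2.\tag{4}$$

Since $(2z-z^2)^2\ge2z^2-z^4$, the iterated upper bound is largest when all minuses come first. Hence

$$Z(W)^{2^{w(s)}}\le Z(W^s)\le\exp\!\big(-2^{w(s)}(1-Z(W))^{2^{d(s)}}\big).\tag{5}$$

*Definition 1*: The code with information set $\mathcal A\subseteq\Omega_n$ and frozen vector $u_{\mathcal A^c}$ sends $\sum_su_sg_s$, where $u_{\mathcal A}$ is a uniform message. The set $\mathcal A$ is a *polar set of rate $R$* if it consists of $\lfloor NR\rfloor$ words with the smallest values of $Z(W^s)$. The code is then a *polar code*.

*Definition 2* [3], [4]: The successive cancellation list decoder with list size $L$ ($L$-SCL) extends prefixes of $u$ one index at a time. It appends the known value at a frozen index and both values at an information index. It retains the $L$ most likely candidates, or all of them if there are fewer. Likelihoods treat all later bits as uniform, and ties may be broken by any rule. The output is the most likely word on the final list. The case $L=1$ is SC decoding.

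The SC decoder can err only if $\Lambda_s\ge1$ for some $s\in\mathcal A$.

*Theorem 1* [1], [2]: For fixed $\delta\in(0,1)$ and $\beta\in(0,\frac12)$, the sets $\{s:Z(W^s)\le\delta\}$ and $\{s:Z(W^s)\le2^{-N^\beta}\}$ both have density tending to $I(W)$.

Suppose that $Z(W)>0$ and $0<R<I(W)$. There is then a constant $\alpha>0$ such that, for each $\beta<\frac12$ and large $N$, every polar set of rate $R$ satisfies

$$\{s:Z(W^s)\le2^{-2^{n/2+\alpha\sqrt n}}\}\subseteq\mathcal A\subseteq\{s:Z(W^s)\le2^{-N^\beta}\}.\tag{6}$$

The second inclusion follows from Theorem 1. For the first, (5) shows that words in the left-hand set have $w(s)\ge n/2+\alpha\sqrt n-O(1)$. By the central limit theorem, their density stays below $R/2$ if $\alpha$ is large.

*Theorem 2* ([1], [2] for $L=1$; [4] for general $L$): Fix $R<I(W)$, $L\ge1$ and $\beta<\frac12$. For large $N$, the $L$-SCL error probability of the polar code, averaged over all frozen vectors, is at most $2^{-N^\beta}$. If $W$ is symmetric, the bound holds for every frozen vector.

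Li, Xing and Shen [4] extend this to precoded polar codes, with the same distinction: some frozen vector works on a general channel, and all of them work on a symmetric one. On an asymmetric channel, these theorems identify no particular good code. They say nothing about the usual linear code, whose frozen bits are zero.

Arıkan left the frozen vector unspecified partly because "it appears that the code performance is relatively insensitive to that choice" [1, Sec. I-C]. Korada and Urbanke proved such insensitivity in lossy source coding, again by symmetry [5]. Hof et al. caution that without symmetry their scheme does not allow an arbitrary choice [6, Remark 1]. Schemes for asymmetric channels are analyzed with random frozen bits [7], [8]. Linear and random-coset ensembles of low-density parity-check codes are compared in [9]. For polar codes on general channels, we know of neither an earlier counterexample nor a coding theorem valid for all frozen vectors.

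This paper supplies both. Section II shows that the linear polar code fails on sufficiently noisy Z-channels. Section III shows that, on any B-DMC, deleting $o(N)$ indices from the polar set makes every frozen vector good under SC decoding. Section IV treats precoding, and Section V gives an extension and the questions that remain.

## II. THE Z-CHANNEL

The Z-channel with crossover probability $p$ has $W(0|0)=1$, $W(0|1)=p$ and $W(1|1)=1-p$. Our first main result covers, for example, $p=\frac12$.

*Theorem 3*: Let $W$ be the Z-channel with $\sqrt2-1<p<1$. There is $c=c(p)>0$ with the following property. Fix $R\in(0,I(W))$ and $C>0$. Consider a polar code of rate $R$ whose frozen vector is zero on all indices before the first information index. For $N$ sufficiently large and every $L\le2^{N^c}$, the transmitted word is on the final list of the $L$-SCL decoder with probability at most $N^{-C}$.

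The initial zeros force every block of a certain length $m=\Theta(\log N)$ to have even weight. This makes a block slightly more ambiguous than a uniformly random one. Polarization amplifies the difference until some indices with tiny Bhattacharyya parameters are useless to the decoder.

Put $T_s\triangleq(1-\Lambda_s)/(1+\Lambda_s)\in(-1,1]$. By (3), a minus step multiplies the values of $T$, and a plus step adds the values of $\operatorname{artanh}T$. For a binary-input channel $V$, define

$$\chi(V)\triangleq\sum_y\frac{(V(y|0)-V(y|1))^2}{2(V(y|0)+V(y|1))}.$$

Under a uniform input, $\chi(V)=\mathbb ET^2$ and $Z(V)=\mathbb E\sqrt{1-T^2}$. Therefore

$$\chi(V^-)=\chi(V)^2,\qquad1-\chi(V)\le Z(V)\le\sqrt{1-\chi(V)}.\tag{7}$$

We now choose the parameters. For the Z-channel, $\chi(W)=(1-p)/(1+p)$, and the hypothesis on $p$ says that $\chi(W)<p$. Fix $\gamma>0$ with $(\frac12+\gamma)\ln p/\ln\chi(W)\le\frac12-\gamma$. Let $m=2^k$ be the least power of two with $\chi(W)^m\le N^{-1/2-\gamma}$. By minimality,

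$$m=\Theta(\log N),\qquad p^{m/2}\ge N^{-1/2+\gamma}.\tag{8}$$

Let $a=\ln(1/p)$. The Fourier transform of $\operatorname{sech}(ax)$ is $(\pi/a)\operatorname{sech}(\pi^2\xi/a)$, so Poisson summation gives

$$S\triangleq\sum_{j\in\mathbb Z}\operatorname{sech}(ja)=\frac\pi a\sum_{i\in\mathbb Z}\operatorname{sech}\frac{\pi^2i}{a}<\frac\pi a\sum_{i\in\mathbb Z}\operatorname{sech}\frac{\pi^2i}{2a}=2\sum_{j\text{ even}}\operatorname{sech}(ja).$$

We may therefore fix $j_0\ge2$ and $S'$ with

$$\max(S,2)<S'<S_1\triangleq2\sum_{j\text{ even},\ |j|\le j_0}\operatorname{sech}(ja).\tag{9}$$

Put $\omega=\binom m{m/2}2^{-m}=\Theta(m^{-1/2})$. Let $\kappa_0\ge1$ be a constant, to be fixed in Proposition 3, and choose $\ell$ so that

$$\kappa\triangleq2^\ell\omega p^{m/2}\in[\kappa_0,2\kappa_0).$$

By (8), $2^\ell$ is at least a fixed positive power of $N$ and at most $N^{1/2-\gamma+o(1)}$.

Call a codeword *regular* if, for each even $j$ with $|j|\le j_0$, the number of $k$-blocks of weight $m/2-j$ in every $(k+\ell)$-block lies between $(2-1/k)\omega2^\ell$ and $(2+1/k)\omega2^\ell$.

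*Proposition 1*: For every fixed $C$ and large $N$, the transmitted codeword is regular with probability at least $1-N^{-C}$.

*Proof*: By (5) and (7), every word $s$ beginning with $-^k$ has

$$Z(W^s)\ge(1-\chi(W)^m)^N\ge\exp(-2N^{1/2-\gamma}).$$

By (6), these words are frozen. They are the first $N/m$ indices, so their bits are zero. Every row of $G_m$ except $g_{-^k}$ has even weight. By (1), every $k$-block of the codeword thus has even weight.

By (5), (6) and $m=O(\log N)$, there is a constant integer $c_0\ge1$ such that $\mathcal A$ contains every word with at most $k-c_0$ minuses. Fix an even $q$ and put $h=c_0+q$. Then $\mathcal A$ contains all $st$ with $s\in\Omega_k$, $d(s)\le k-h$ and $d(t)\le q$. Condition on the remaining message bits. Block $b$ equals

$$x_0(b)+\sum_{s:\,d(s)\le k-h}f_s(b)g_s,$$

where $x_0(b)$ is fixed and the $f_s$ are independent uniform polynomials of degree at most $q$. Such a polynomial takes independent uniform values at any $q$ points. So the blocks are $q$-wise independent, and each is uniform on an even-weight coset of the Reed–Muller code $\mathrm{RM}(k-h,k)$.

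For a block $X$ uniform on such a coset, with representative $x_0$, the MacWilliams identity [10] reads

$$\mathbb Ez^{|X|}=\sum_{v\in\mathrm{RM}(h-1,k)}(-1)^{v\cdot x_0}\Big(\frac{1+z}2\Big)^{m-|v|}\Big(\frac{1-z}2\Big)^{|v|}.$$

There are at most $2^{(k+1)^h}$ terms. Unless $v$ is constant, both $|v|$ and $m-|v|$ are at least $m2^{-h}$. The term then has modulus at most $2^{-m2^{-h}}$ on $|z|=1$. Extracting coefficients gives, for even $j$ with $|j|\le j_0$,

$$\Pr(|X|=m/2-j)=2\binom m{m/2-j}2^{-m}+O\big(2^{(k+1)^h-m2^{-h}}\big)=(2+o(1/k))\,\omega.$$

A sum of $2^\ell$ indicators that are $q$-wise independent has $q$th central moment $O(2^{\ell q/2})$. It deviates from its mean by more than $2^{2\ell/3}=o(\omega2^\ell/k)$ with probability $O(2^{-\ell q/6})$. Take $q$ large and apply a union bound. ∎

Next we follow the decoder for a fixed codeword. For a discrete random variable $T\in(-1,1]$, let $\chi[T]$ be the value of $\chi$ for the channel $v\mapsto(-1)^vT$. Equivalently,

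$$\chi[T]=\mathbb E\Big[\big(\mathbb E[\operatorname{sgn}T\mid|T|]\big)^2\Big]=\sum_{y>0}\frac{(\Pr(T=y)-\Pr(T=-y))^2}{\Pr(|T|=y)}.$$

Define $\psi[T]\triangleq\max(\chi[T],\mathbb ET^2)$ and $\nu[T]\triangleq\Pr(T\ne0)$. Both are Lipschitz in the law of $T$ with respect to total variation.

*Proposition 2*: Let $T_1,\dots,T_M$ be independent, with $\psi[T_i]\le y$ and $\nu[T_i]\ge\nu_0$.

i) $\psi[\prod T_i]\le\prod\psi[T_i]$ and $\nu[\prod T_i]=\prod\nu[T_i]$.

ii) The vector $(T_i)$ is within total variation distance $\sqrt{2My}$ of $(\epsilon_iT_i)$, where the $\epsilon_i$ are independent fair signs.

iii) The variable $T=\tanh\sum_i\operatorname{artanh}T_i$ satisfies

$$\psi[T]\le12My,\qquad\nu[T]\ge\tfrac12(1-e^{-M\nu_0})-\sqrt{2My}.$$

*Proof*: For i), the conditional mean of the sign of the product, given all the $|T_i|$, factors. Jensen's inequality then bounds $\chi$. The other two quantities are multiplicative.

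By (7), the laws of $T_i$ and $-T_i$ have coefficient $B\ge1-y$. By concavity, so do the laws of $T_i$ and $\epsilon_iT_i$. Multiplicativity gives ii). It also shows that the laws of $T$ and $-T$ in iii) have $B\ge1-My$. Hence $\chi[T]\le2My$ by (7).

To bound $\mathbb ET^2$ we may assume $My\le1$. Let $\xi_i=\operatorname{artanh}T_i$ if $|T_i|\le\frac12$, and $\xi_i=0$ otherwise. Then $\mathbb E\xi_i^2\le4y$, and Cauchy–Schwarz gives $|\mathbb E\xi_i|\le\sqrt{\chi[T_i]\,\mathbb E\xi_i^2}\le2y$. Thus

$$\mathbb ET^2\le\sum_i\Pr(|T_i|>\tfrac12)+\mathbb E\Big(\sum_i\xi_i\Big)^2\le4My+4My+4M^2y^2\le12My.$$

Finally, $T=0$ means that all $|T_i|<1$ and $\sum\operatorname{artanh}T_i=0$. With fair signs, this has conditional probability at most $\frac12$ unless all $T_i$ vanish. They all vanish with probability at most $e^{-M\nu_0}$. Now apply ii). ∎

The next proposition exhibits a bit channel that the polar rule misjudges. Choose $r$ with $e^{\kappa S'}\le2^r<2e^{\kappa S'}$, and set $s_0=+^k-^\ell$ and $s_1=s_0+^r$.

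*Proposition 3*: If $\kappa_0$ is a sufficiently large constant and $N$ is large, then $Z(W^{s_1})\le2^{-30}$. Nevertheless, given any regular codeword, every block $b$ satisfies $\psi[T_{s_1}(b)]\le2^{-30}$ and $\nu[T_{s_1}(b)]\ge\frac13$.

*Proof*: Call a $k$-block *silent* if its output is all zero. A block of weight $m/2-j$ is silent with probability $p^{m/2}e^{ja}$. In that case $\Lambda_{+^k}=p^{2j}$, so $T_{+^k}=\tanh(ja)$. Otherwise $T_{+^k}=1$. Pairing $j$ with $-j$, we obtain

$$1-\chi(W^{+^k})=\sum_j\binom m{m/2-j}2^{-m}p^{m/2}e^{ja}\operatorname{sech}^2(ja)\le\omega p^{m/2}S=\kappa S2^{-\ell}.$$

By (7), for large $N$,

$$\chi(W^{s_0})\ge\tfrac12e^{-\kappa S}.\tag{10}$$

Now fix a regular codeword and one $(k+\ell)$-block. Let $M_j$ count its silent $k$-blocks of weight $m/2-j$. The $M_j$ are independent binomial variables, and

$$T_{s_0}=\prod_j\tanh(ja)^{M_j},\qquad0^0=1.$$

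For even $j$ with $|j|\le j_0$, regularity puts $M_j$ within total variation distance $o(1)$ of a Poisson variable of mean $2\kappa e^{ja}$, uniformly over codewords and blocks. We compute with these Poisson variables.

The factor with $j=0$ has $\psi=\nu=e^{-2\kappa}$, and no other factor can vanish. For even $j$ with $0<j\le j_0$, combine the factors $j$ and $-j$. Their product has modulus $\tanh(ja)^M$, where $M=M_j+M_{-j}$ is Poisson with mean $4\kappa\cosh(ja)$. Given $M$, its sign also has mean $\tanh(ja)^M$. So this product has

$$\psi=\mathbb E\tanh(ja)^{2M}=e^{-4\kappa\operatorname{sech}(ja)}.$$

All remaining factors have $\psi\le1$. By Proposition 2 i), for large $N$,

$$\psi[T_{s_0}]\le2e^{-\kappa S_1},\qquad\nu[T_{s_0}]\ge\tfrac12e^{-2\kappa}.\tag{11}$$

By (7) and (10), $Z(W^{s_1})\le\exp(-\frac14e^{\kappa(S'-S)})$. By (11), Proposition 2 iii) applies to $2^r$ blocks with $2^ry\le4e^{-\kappa(S_1-S')}$ and $2^r\nu_0\ge\frac12e^{\kappa(S'-2)}$. In view of (9), all three claims hold once $\kappa_0$ is large. ∎

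The last ingredient is a deterministic condition under which the list decoder loses the transmitted word.

*Proposition 4*: Let $s\in\Omega_{n-n_0}$ satisfy $s\Omega_{n_0}\subseteq\mathcal A$. Put $Q=2^{n_0}$ and $\mu=\max_b|T_s(b)|$. If

$$0<\mu<\frac1{2Q^2},\qquad\sum_bT_s(b)\le-\mu,\qquad L<2^{Q-1},$$

then the transmitted word is not on the final list.

*Proof*: Give a prefix of length $i$ the metric $2^i\Pr(\text{prefix}\mid y)$, computed for uniform $u$. At each step the decoder ranks by this metric. The metric of a prefix is the mean of the metrics of its two extensions. Scale all metrics so that the true prefix preceding $s\Omega_{n_0}$ has metric one.

Given $y$ and that prefix, the $Q$ bits $\sum_tu_{st}g_t(b)$ are independent under the posterior. Each takes its true value with probability $(1+T_s(b))/2$. An extension by $i$ bits specifies a coset of the span $\mathcal C_i$ of the last $Q-i$ rows of $G_Q$. By Fourier expansion, its metric is

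$$\sum_{v\in\mathcal C_i^\perp}\pm\prod_{b:v_b=1}T_s(b),$$

where the term $v=0$ equals one. For $i<Q$, the code $\mathcal C_i$ contains the all-one vector, so only even-weight $v$ occur. Every such extension therefore has metric at least

$$2-\cosh(Q\mu)\ge\vartheta\triangleq1-Q^2\mu^2.$$

The true extension by all $Q$ bits has metric $\prod_b(1+T_s(b))\le e^{-\mu}\le1-\mu/2<\vartheta$.

Assume that the true prefix is on the list, since otherwise we are done. As $L<2^{Q-1}$, some extension of it by $i<Q$ bits is discarded. At that step the list holds $L$ paths of metric at least $\vartheta$. Each has an extension of metric at least $\vartheta$, and no index in $s\Omega_{n_0}$ is frozen. So the list consists of $L$ such paths through the end of $s\Omega_{n_0}$, and the true path is excluded. ∎

*Proof of Theorem 3*: Condition on a regular codeword. Let $\tau=\lceil2\log n\rceil$ and $n_0=\lfloor\gamma n/2\rfloor$, and set

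$$s_2=s_1(-+^5)^\tau,\qquad\mathcal T=\{-+^5,\ +^6\}^\tau\,+^v.$$

Here $v$ is chosen so that the words $s_2t$, $t\in\mathcal T$, have length $n-n_0$. Then $|\mathcal T|=2^\tau\in[n^2,2n^2]$ and $v\ge(\frac12+\frac\gamma2-o(1))n$.

By (4), both pieces $-+^5$ and $+^6$ preserve $Z\le2^{-30}$. Every word of $s_2\mathcal T\Omega_{n_0}$ thus has $Z\le N2^{-2^v}$. By (6), all these words are in $\mathcal A$.

By Proposition 2, the piece $-+^5$ turns a bound $\psi\le y$ into $\psi\le2^9y^2$. So $\psi\le2^{-21n^2}$ at $s_2$. Each further piece multiplies the bound by at most $2^{10}$, and the final run $+^v$ multiplies it by at most $12N$. Every piece, and the final run, preserves $\nu\ge\frac13$, because $\frac12(1-e^{-32/9})>0.48$ and the square-root term stays below $0.01$. Hence, for all $t\in\mathcal T$ and all $b$,

$$\psi[T_{s_2t}(b)]\le2^{-n^2},\qquad\nu[T_{s_2t}(b)]\ge\tfrac13.$$

Put $\mu_t=\max_b|T_{s_2t}(b)|$ and $Q=2^{n_0}$. By independence of the blocks and Markov's inequality,

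$$0<\mu_t\le N^{-3}\quad\text{for all }t\in\mathcal T,\tag{12}$$

except with probability at most $2n^2\big((2/3)^Q+N^72^{-n^2}\big)$.

It remains to find $t\in\mathcal T$ with

$$\sum_bT_{s_2t}(b)\le-\mu_t.\tag{13}$$

Give the entries of $(T_{s_2}(b))_b$ independent fair signs, and replace entries of modulus one by zero. By Proposition 2 ii), this changes the law by at most $\sqrt{2N2^{-n^2}}+N2^{-n^2}$. We work with the modified vector.

By (2), the recursion along $t$, applied to a group of inputs $T(b)$, computes the ratio

$$\frac{\sum_{c\in\langle F_t\rangle}\Pi(c+g_t)}{\sum_{c\in\langle F_t\rangle}\Pi(c)},\qquad\Pi(c)=\prod_b\big(1+(-1)^{c_b}T(b)\big).$$

Changing the signs of these inputs on the support of $g_t$ translates $\Pi$ by $g_t$. This inverts the ratio for $t$ and leaves the ratio for every $t'<t$ unchanged. The change can be made separately in each group. So, given the outputs for all $t'<t$, the law of $(T_{s_2t}(b))_b$ is invariant under all sign changes.

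With conditional probability at least $\frac14$, a designated entry of largest modulus is nonpositive and the other entries have nonpositive sum. This implies (13). Thus (13) fails for all $t\in\mathcal T$ with probability at most $(3/4)^{n^2}$.

All these exceptional probabilities, and the one in Proposition 1, are eventually below any fixed power of $1/N$. When (12) and (13) hold, Proposition 4 applies to every $L\le2^{N^{\gamma/3}}$. The theorem follows with $c=\gamma/3$. ∎

*Remark*: For $p=\frac12$, the ratio $S_1/S$ is below $1.004$. The proof therefore needs a large $\kappa_0$ and lengths far beyond those used in practice. It does not contradict an observed insensitivity to the frozen vector at practical lengths.

## III. GENERAL CHANNELS

Our second main result removes the symmetry assumption from the last statement of Theorem 2 for SC decoding, at a vanishing cost in rate. The decoder is unchanged.

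*Theorem 4*: Let $W$ be any B-DMC, fix $R\in(0,I(W))$, and let $\mathcal A_N$ be polar sets of rate $R$. There are subsets $\mathcal A'_N\subseteq\mathcal A_N$ with $|\mathcal A_N\setminus\mathcal A'_N|=o(N)$ and the following property. For every $\beta<\frac12$ and $N$ sufficiently large, the code with information set $\mathcal A'_N$ has SC error probability at most $2^{-N^\beta}$ for every frozen vector.

If $Z(W)=0$, then SC decoding never errs, so we assume $0<Z(W)<1$. The idea is to let message bits supply the randomness that random frozen bits supply in Theorem 2. Those message bits must themselves be decoded, so we keep track of which rows protect which.

*Definition 3*: For $s\in\Omega_k$ and $J\subseteq\Omega_k$, let

$$\zeta(s|J)\triangleq\inf_{0<\theta\le1}\ \max_{x_0}\ \mathbb E\Lambda_s^\theta,$$

where the input is uniform on the coset $x_0+\langle J\rangle$.

Letting $\theta\to0$ shows that $\zeta\le1$. By Markov's inequality, for every frozen vector,

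$$\Pr(\text{SC error with information set }J)\le\sum_{s\in J}\zeta(s|J).\tag{14}$$

Call a set of words *closed* if replacing a minus by a plus never leaves the set. Define

$$\sigma(t)\triangleq\sum_{v:\,t_v=-}2^{-w(t_1\cdots t_v)}.$$

The set $\{t:\sigma(t)\le c\}$ is closed. Its density is at least $1-2/c$, because the mean of $\sigma$ is at most $\sum_{v\ge1}\frac12(\frac34)^{v-1}=2$. Induction on (4) gives

$$Z(W^{st})\le\big(2^{\sigma(t)}Z(W^s)\big)^{2^{w(t)}}.\tag{15}$$

Part iii) below is the counterpart of (15) for a fixed coset. Its proof uses Hölder's inequality over a fractional cover by independent families, a device known from [11].

*Proposition 5*: Let $s\in\Omega_k$, $J\subseteq\Omega_k$ and $t\in\Omega_l$.

i) $\zeta(s|J)$ does not increase when $J$ grows, and $\zeta(s|\Omega_k)\le Z(W^s)\le2\sqrt{\zeta(s|J)}$.

ii) $\zeta(st|J+^l)\le2^{d(t)}\zeta(s|J)$.

iii) Let $D\subseteq\Omega_l$ be closed. Suppose that $D$ contains at least a fraction $\rho>0$ of the words whose minus positions are all plus positions of $t$. Then

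$$\zeta(st|JD)\le\big(2^{\sigma(t)}\zeta(s|J)^\rho\big)^{2^{w(t)}}.$$

The supposition holds for every $t$ if $D$ has density at least $\rho$.

iv) There is a positive integer $\lambda$, depending only on $W$, such that $\zeta(s|F_s)\le\exp(-2^{-\lambda2^k})$.

*Proof*: i) A coset of a larger space is a disjoint union of cosets of a smaller one, which gives monotonicity. Taking $\theta=\frac12$ gives the first inequality. Under a uniform input, the optimal error probability $P_e$ of $W^s$ is at most $\Pr(\Lambda_s\ge1)\le\zeta(s|J)$. Jensen's inequality gives $Z(W^s)\le2\sqrt{P_e}$.

ii) It suffices to treat $l=1$. On a coset of $\langle J+\rangle$, each half of the input is uniform on a coset of $\langle J\rangle$. For a minus, use $\Lambda_{s-}^\theta\le\Lambda'^\theta+\Lambda''^\theta$. For a plus, halve the exponent and use

$$\mathbb E(\Lambda'\Lambda'')^{\theta/2}\le\sqrt{\mathbb E\Lambda'^\theta\ \mathbb E\Lambda''^\theta}.$$

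iii) Let $P$ be the set of plus positions of $t$. Iterating (3) without its denominators gives

$$\Lambda_{st}\le\sum_{U\in\mathcal U}\prod_{b\in U}\Lambda_s(b),\tag{16}$$

where $\mathcal U$ is a family of subsets of $\mathbb F_2^l$. A minus step selects a set from either half, which doubles the size of the family. A plus step joins one set from each half, which squares it. Hence $|\mathcal U|=2^{\sigma(t)2^{w(t)}}$, and each $U$ projects bijectively onto $\mathbb F_2^P$.

Let $\mathcal F\subseteq\mathbb F_2^P$ consist of the indicator vectors of those minus sets of words in $D$ that lie in $P$. Put $\rho'=|\mathcal F|2^{-|P|}\ge\rho$. The evaluation matrix of the corresponding monomials at the points of $\mathcal F$ is unitriangular. Their span is translation invariant, because $D$ is closed. So a uniform element of this span takes independent uniform values on each translate $z+\mathcal F$.

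On a coset of $\langle JD\rangle$, block $b$ equals $x_0(b)+\sum_{j\in J}f_j(b)g_j$, with the $f_j$ independent and uniform in $\langle D\rangle$. Let $U_z$ be the part of $U$ that projects to $z+\mathcal F$. By the preceding paragraph, the blocks indexed by $U_z$ are independent, and each is uniform on a coset of $\langle J\rangle$. Every point of $U$ lies in exactly $|\mathcal F|$ of the $2^{|P|}$ sets $U_z$.

Fix $\theta$ and let $y=\max_{x_0}\mathbb E\Lambda_s^\theta$ as in Definition 3. Hölder's inequality gives

$$\mathbb E\prod_{b\in U}\Lambda_s(b)^{\theta\rho'}\le\prod_z\Big(\mathbb E\prod_{b\in U_z}\Lambda_s(b)^\theta\Big)^{2^{-|P|}}\le y^{\rho'2^{|P|}}.$$

Raise (16) to the power $\theta\rho'\le1$, use subadditivity, and take the infimum over $\theta$. Since $\zeta\le1$, we may replace $\rho'$ by $\rho$.

For the last claim, take a uniform word and turn all its minuses outside $P$ into pluses. The result is uniform among the words with minus set in $P$. It lies in $D$ whenever the original word does.

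iv) Let $P_0$ and $P_1$ be the output laws for the cosets $x_0+\langle F_s\rangle$ and $x_0+g_s+\langle F_s\rangle$. By (2), $\mathbb E\sqrt{\Lambda_s}=B(P_0,P_1)$.

The two distributions $W(\cdot|x)$ are distinct, hence linearly independent. So there is a real function $\phi$ on $\mathcal Y$ with $\mathbb E[\phi(Y)|x]=(-1)^x$. Put $\Gamma=\max|\phi|\ge1$. The bit $u_s$ is the parity of the input on some set of coordinates. The product of the $\phi(Y_i)$ over that set has modulus at most $\Gamma^{2^k}$. Its mean is $1$ under one of $P_0,P_1$ and $-1$ under the other. The total variation distance is therefore at least $\Gamma^{-2^k}$, and

$$B(P_0,P_1)\le\exp\!\big(-\tfrac12\Gamma^{-2^{k+1}}\big).$$

Take $\lambda=\lceil1+2\log\Gamma\rceil$. ∎

The main step is to build one finite code, of rate near $I(W)$, in which every row is protected.

*Proposition 6*: For all $\varepsilon,\delta>0$ there are $K^*$ and a set $J\subseteq\Omega_{K^*}$ of density at least $I(W)-\varepsilon$ such that $\zeta(s|J)\le\delta$ for every $s\in J$.

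*Proof*: We build $J=J_1\cup J_2\cup J_3$. The set $J_1$ protects itself and $J_2$. The set $J_2$ protects $J_3$, which carries the rate.

Put $c=8/\varepsilon$. By Theorem 1, fix $k$ such that the words $s\in\Omega_k$ with $Z(W^s)\le4^{-c-1}$ have density at least $I(W)-\varepsilon/4$. Let $r$ be large, and put

$$K=\lfloor2^{1.2r}\rfloor,\qquad h=2\lambda2^K,\qquad K^*=K+h2^K=K+2\lambda4^K.$$

All limits in this proof are taken as $r\to\infty$. To *pad* a word is to append pluses up to length $K^*$.

*Step 1: Two auxiliary sets.* Let $D=\{t\in\Omega_{3r}:d(t)\le r\}$ and $G=\Omega_kD+^{K-k-3r}$. A word of $G$ has at most $k+r$ minuses, and $2^{k+r}=o(K)$. By (5),

$$Z(W^j)\le2^{-7K}\quad\text{for }j\in G.\tag{17}$$

Let $H$ consist of the words $stt'\in\Omega_K$ with $s\in\Omega_k$, $t\in\Omega_{3r}$ and

$$Z(W^s)\le4^{-c-1},\qquad\sigma(t)\le c,\qquad1.4r\le w(t)\le2r.$$

Its density is at least $I(W)-\varepsilon/2-o(1)$. Since $w(t)\le2r$, Proposition 5 iii) applies with $\rho=\frac12$. It gives $\zeta(st|\Omega_kD)\le2^{-2^{1.4r}}$. By Proposition 5 ii),

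$$\zeta(j|G)\le2^{K-2^{1.4r}}\le2^{-c-1}\quad\text{for }j\in H.\tag{18}$$

*Step 2: The set $J_1$.* List $\Omega_K$ in reverse order as $j_1>j_2>\dots>j_{2^K}$, so that $F_{j_i}=\{j_1,\dots,j_{i-1}\}$. Put

$$E_i=F_{j_i}+^{(i-1)h}\Omega_h.$$

Let $J_1$ consist of the padded words of $\Omega_K$ and of all the $E_i$. Apply parts iv), ii) and iii) of Proposition 5 in turn, the last with $D=\Omega_h$, $t=+^h$ and $\rho=1$. This gives

$$\zeta(j_i+^{ih}|E_i)\le\exp(-2^{h-\lambda2^K})=\exp(-2^{h/2})\le2^{-2h}.$$

A word of $J_1$ that begins with $j_i$ comes from $\Omega_K$ or from some $E_{i'}$ with $i'>i$. It therefore begins with $j_i+^{ih}$ and has at most $h$ minuses after that. By parts i) and ii),

$$\zeta(s|J_1)\le2^{-h}\quad\text{for }s\in J_1.$$

*Step 3: The set $J_2$.* Let $J_2$ consist of the padded words of $G\Omega_{6K}$. The set $J_1$ contains the padded words of $\Omega_K$. So (17) and parts i) and ii) give

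$$\zeta(s|J_1)\le2^{6K}2^{-7K}=2^{-K}\quad\text{for }s\in J_2.$$

*Step 4: The set $J_3$.* Let $J_3$ consist of the words $jtt'\in\Omega_{K^*}$ with $j\in H$, $t\in\Omega_{6K}$, $\sigma(t)\le c$ and $w(t)\ge2.5K$. Its density is at least $I(W)-3\varepsilon/4-o(1)$. By (18) and part iii) with $\rho=1$, we have $\zeta(jt|G\Omega_{6K})\le2^{-2^{2.5K}}$. Part ii) then gives

$$\zeta(s|J_2)\le2^{K^*-2^{2.5K}}\quad\text{for }s\in J_3.$$

The bounds in Steps 2–4 all tend to zero. By monotonicity, $J$ has the required properties for large $r$. ∎

*Proof of Theorem 4*: Fix $\varepsilon>0$ and $\beta'\in(0,\frac12)$. Take $\alpha$ from (6), and let $\eta>0$ be the limiting density of the words with $w\ge n/2+\alpha\sqrt n$. Choose $c$ with $2/c\le\min(\varepsilon,\eta/2)$. Put $\rho=\eta/3$, and choose $\delta>0$ with $\max(\delta^\rho,2\sqrt\delta)\le2^{-c-1}$. Take $J\subseteq\Omega_{K^*}$ from Proposition 6. Define

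$$D=\{t\in\Omega_{n-K^*}:\sigma(t)\le c,\ w(t)\ge\beta'n\},\qquad D'=\{t\in D:w(t)\ge n/2+\alpha\sqrt n\}.$$

The set $D$ has density at least $1-\varepsilon-o(1)$. The set $D'$ is closed and has density at least $\rho$ for large $n$. By (15) and Proposition 5 i) and iii), all $s\in J$ and $t\in D$ satisfy

$$Z(W^{st})\le2^{-2^{w(t)}},\qquad\zeta(st|JD')\le2^{-2^{w(t)}}.\tag{19}$$

Set $\mathcal A'=\mathcal A_N\cap JD$. The first bound in (19), together with (6), shows that $JD'\subseteq\mathcal A'$. By the second bound, monotonicity and (14), the SC error probability is at most $N2^{-N^{\beta'}}$ for every frozen vector.

For large $N$, both $\mathcal A_N$ and $JD$ lie in $\{s:Z(W^s)\le\frac12\}$, whose density tends to $I(W)$. Hence

$$|\mathcal A_N\setminus\mathcal A'|=|\mathcal A_N\cup JD|-|JD|\le(2\varepsilon+o(1))N.$$

Finally, apply this with $\varepsilon=1/i$ and $\beta'=\frac12-\frac1{2i}$ for each integer $i\ge3$. Beyond some length $N_i$, at most $3N/i$ indices are deleted and the error probability is at most $2^{-N^{1/2-1/i}}$. Take the $N_i$ strictly increasing, and use the $i$th construction for $N_i\le N<N_{i+1}$. ∎

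*Remark*: For fixed $\varepsilon$ and $\beta'$, the trimming is explicit. One looks up a prefix of constant length in $J$ and evaluates $\sigma$ and $w$ on the rest of the word. The zero frozen vector then gives linear codes, encoded and decoded in $O(N\log N)$ operations by [1, Thm. 5], with no shared randomness. Theorem 3 shows that the trimming cannot be omitted in general.

## IV. PRECODED POLAR CODES

As in [4], a *precoder with $\varrho$ check bits* is an injection from $\{0,1\}^{|\mathcal A|-\varrho}$ to $\{0,1\}^{|\mathcal A|}$ that maps a uniform message to $u_{\mathcal A}$. The cyclic redundancy check of [3] is an example. Call $u$ *valid* if $u_{\mathcal A}$ is in the image.

*Definition 4*: The *precoded list decoder* runs the $L$-SCL decoder and outputs the most likely valid word on the final list. If there is none, it declares a failure. The *augmented* decoder does the same after adding the SC estimate to the final list.

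*Theorem 5*:

i) Under the hypotheses of Theorem 3, its conclusion also holds with any precoder having $O(\log N)$ check bits.

ii) Let $\mathcal A'_N$ be as in Theorem 4, and fix $\beta\in(0,\frac12)$. For $N$ sufficiently large, the augmented decoder has error probability at most $2^{-N^\beta}$ for every frozen vector, every list size and every precoder with at most $N^\beta$ check bits.

*Proof*: Restricting a uniform $u_{\mathcal A}$ to the image of the precoder multiplies the probability of any event by at most $2^\varrho$. The list is generated without reference to the precoder, so i) follows from Theorem 3 with a larger $C$.

For ii), take $\beta'\in(\beta,\frac12)$. By Theorem 4, the SC estimate is wrong with probability at most $2^{N^\beta-N^{\beta'}}\le2^{-N^\beta}$. We now use the likelihood comparison from [4, Prop. 2]. The success probability of a decoder $\varphi$ is

$$2^{-(|\mathcal A'_N|-\varrho)}\sum_{y:\ \varphi(y)\text{ valid}}W^N(y|\varphi(y)G_N).$$

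Whenever the SC estimate is valid, the augmented decoder outputs a valid word that is at least as likely. Its success probability is therefore at least that of SC decoding. ∎

## V. SOME EXTENSIONS AND CONCLUSION

The hypothesis $p>\sqrt2-1$ served only to find an $m$ satisfying (8) for which the polar rule freezes the first $N/m$ indices. For an arbitrary $p\in(0,1)$, take $\gamma=\frac14$ and let $m$ be the largest power of two with $p^{m/2}\ge N^{-1/4}$. Delete the first $N/m$ indices from the polar set. Every information index used in Section II either has fewer than $k$ minuses or begins with a plus, so none of them is deleted. The proof therefore applies unchanged. Thus, on every Z-channel with $0<p<1$, one deletion of $o(N)$ indices makes the linear code fail, while another makes all its cosets reliable.

Three questions remain. We have not decided whether the untrimmed linear polar code works for $p\le\sqrt2-1$. Theorem 5 ii) needs the added SC estimate, and we have not proved it for the unmodified list decoder with $L>1$. The length $2^{K^*}$ in Proposition 6 is also very large, so Theorem 4 does not give a block length polynomial in the inverse gap to capacity.

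In conclusion, small Bhattacharyya parameters do not guarantee that a given polar code is reliable on an asymmetric channel. The all-zero frozen vector can fail at every fixed positive rate below the symmetric capacity, even with large lists and short precoders. After a vanishing fraction of the indices is trimmed, SC decoding achieves the symmetric capacity of every B-DMC with any frozen vector.
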